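# Why Are Ordered Assay Portfolios Optimal? A Short Proof for Independent or Mutually Exclusive Diseases

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A laboratory must divide a set of diseases among multiplex assays, and choose individual testing or Dorfman pooling for each assay. Bish, Bish, and El Hajj show that, when diseases are independent or there are no co-infections, some optimal design groups the diseases in order of prevalence. We give a shorter, self-contained proof of this theorem.

**Methodology/results:** With assay sizes and pool sizes held fixed, the proof compares three placements of three diseases, and uses the fact that a strictly convex function of one variable has no interior maximum. It covers both co-infection structures, every number of assays, and all prevalence levels. The original statement also presumes that an optimal mixed-testing design has only one individually tested assay. This can fail when the number of assays is prescribed; we give a counterexample, and prove the original conclusion in every instance in which it holds. Separately, for interval uncertainty in each prevalence, we replace the Farkas lemma derivation of the robust counterpart by an explicit construction.

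**Managerial implications:** Under either co-infection structure, a laboratory can move to an ordered portfolio without raising its cost or changing its assay sizes and pool sizes.

**Keywords:** Multiplex assay, Dorfman pooling, ordered partition, interchange argument, robust optimization

## 1 Introduction and Motivation

Screening laboratories save on tests in two ways: one assay can target several diseases (*multiplexing*), and one assay can be run on the combined specimens of several subjects (*pooling*). The two interact, because each disease added to an assay makes a pool more likely to test positive. Bish, Bish, and El Hajj [3] formulate the joint decision as a partition problem.

Their main structural result, Theorem 5 of [3], states that only *ordered* partitions need to be considered when diseases are independent or there are no co-infections. It reduces the design problem to a shortest path problem, and their case study is computed on this basis.

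For independent diseases, the proof in [3] imports a concavity property of the expected number of tests at the optimal pool size. It then introduces dummy diseases, splits into two cases according to a marginal cost inequality, shows that this inequality survives a swap, and iterates (Eqs. (59)–(69) there). For the no co-infections case, it cites general partition theorems.

**Methodological contributions:** **(1)** We prove the ordered partition theorem for both co-infection structures by one three-disease comparison (Theorems 1–2). The proof involves no pool size optimization and no sequence of swaps, and invokes no result on pooling or partitions. **(2)** We identify a qualification that the mixed-testing part of the original statement needs (Example 1). **(3)** We give a short proof of the other technical result of [3], the robust counterpart under interval uncertainty (Theorem 3). We also show that this robust problem has an ordered optimal design even if the upper limits on the prevalences sum to more than one (Corollary 1).

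§2 discusses earlier work, §3 sets up the model, §4 states the results, and §5 concludes. All proofs are in the Appendix.

## 2 Literature Review

Two-stage pooling is due to Dorfman [6], and the prevalence threshold below which it pays is given by Samuels [12]. Hwang [8] proves an ordered partition theorem for a single disease, in which *subjects* are grouped by risk. In [3], the closest work to ours, it is the *diseases* that are grouped. A later paper [13] studies a different, adaptive retesting rule; its proofs are not part of our comparison.

Regarding partitions, Chakravarty, Orlin, and Rothblum [4, 5] and Anily and Federgruen [1] establish the optimality of ordered partitions for costs that are concave in a sum of attributes. Hwang and Rothblum [10] require a convexity property only along certain directions. The principle that concavity along a swap excludes interleaved groups comes from this literature, and we do not claim it. Our contribution is to apply it directly, in one variable, after freezing the pool sizes.

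There is also a geometric route. At fixed pool sizes, the attributes $-\ln(1-\pi_i)$ turn the independent case into a concave problem of the type treated in [2, 9]. Written out, that route passes to a vertex of a partition polytope, takes a linear functional exposing the vertex, performs a swap, and resolves ties [9, Lemmas 3.1–3.2]. Our proof needs neither the change of attributes, the polytope, nor the functional. We remove ties by perturbation, a standard device that also appears in [9].

Regarding robustness, the sharpness of the union bound for given marginals is due to Fréchet [7]. Laying probabilities end to end and reading them modulo one is Madow's systematic sampling construction [11]. We observe that it attains the union bound for all assays at once.

## 3 The Notation, Decision Problem, and Model

### 3.1 The Notation and the Decision Problem

The model is that of [3]. The diseases $N=\{1,\dots,n\}$ have prevalences $1\ge\pi_1\ge\cdots\ge\pi_n\ge 0$. For $S\subseteq N$, let $\pi(S)$ be the probability that a subject has at least one disease in $S$, and let $h(S)=1-\pi(S)$, with $h(\emptyset)=1$. The two co-infection structures of interest are

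$$
h(S)=\prod_{i\in S}(1-\pi_i)\quad\text{(independent diseases)},\qquad h(S)=1-\sum_{i\in S}\pi_i\quad\text{(no co-infections)},\tag{1}
$$

where the second requires $\sum_{i\in N}\pi_i\le 1$.

A *design* consists of a partition $\boldsymbol S=(S^1,\dots,S^q)$ of $N$ into nonempty assays, with sizes $s^k=|S^k|$, and pool sizes $t^k\in\{1,\dots,\overline M\}$, where $\overline M\ge2$. Assay $k$ is *individually tested* if $t^k=1$, and *pooled* otherwise. We apply the same terms to its diseases.

**Assumption (A).** *The cost $c(s)$ of an assay for $s$ diseases is concave and non-decreasing on the positive integers, with $c(1)>0$ and $c(s)\le s\,c(1)$.*

**Definition 1.** *A partition is ordered if each assay is an interval, that is, a set of consecutive indices.*

**Definition 2.** *Among designs with $q$ assays, the Dorfman class $D^{(q)}$ has all assays pooled, the class $I^{(q)}$ has none pooled, and the mixed-testing class $M^{(q)}$ contains the remaining designs. For $1\le m\le q-1$, the subclass $M^{(q,m)}\subseteq M^{(q)}$ has exactly $m$ individually tested assays.*

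### 3.2 Model Formulations

The expected number of tests per subject is

$$
T(S,1)=1,\qquad T(S,t)=1+\frac1t-h(S)^t\quad(t\ge2).\tag{2}
$$

Given a weight $\lambda\in[0,1]$ on cost versus capacity, let $\tilde c(s)=\lambda c(s)+1-\lambda>0$. The *deterministic problem* is to minimize

$$
TC(\boldsymbol S,\boldsymbol t)=\sum_{k=1}^q\tilde c(s^k)\,T(S^k,t^k).\tag{3}
$$

For the *robust problem*, let $\Omega$ be the set of all joint distributions $\boldsymbol p$ of a subject's $n$ disease indicators whose marginals lie in given intervals $[\underline\pi_i,\overline\pi_i]\subseteq[0,1]$. The objective is to minimize the maximum of (3) over $\boldsymbol p\in\Omega$. We write $\pi(S;\boldsymbol p)$ for the assay prevalence under $\boldsymbol p$.

## 4 Structural Properties of Optimal Testing Designs

### 4.1 Ordered Partitions

We first show that ordering is optimal for every choice of assay sizes and pool sizes.

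**Theorem 1.** *Suppose that the diseases are independent, or that there are no co-infections. Fix the number of assays, their sizes, and their pool sizes. Then (3) is minimized by an ordered partition in which every individually tested disease precedes every pooled disease.*

To see the idea, suppose that a pooled assay contains diseases $i$ and $l$, while an intermediate disease $j$ sits in another pooled assay. Any one of the three could take the place of $j$, with the other two staying together. The total cost is strictly concave in the prevalence of the disease chosen, so the middle one cannot be the best choice. The only property of the costs that this uses is $\tilde c>0$.

Minimizing over the sizes and pool sizes gives the main theorem of [3].

**Theorem 2 (cf. Theorem 5 of [3]).** *Suppose that the diseases are independent, or that there are no co-infections.*

1. *Each class $D^{(q)}$, $1\le q\le n$, has an optimal design with an ordered partition.*
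2. *Each class $M^{(q,m)}$, $1\le m<q\le n$, and hence each class $M^{(q)}$, has an optimal design with an ordered partition whose individually tested diseases are $\{1,\dots,n^I\}$, for some $1\le n^I<n$. For $m=1$, these diseases form one assay, and $\{n^I+1,\dots,n\}$ is divided into $q-1$ pooled intervals.*
3. *The design obtained for $m=1$ is optimal in all of $M^{(q)}$ whenever some optimal design in $M^{(q)}$ has only one individually tested assay. Under Assumption (A), this is so if $q=2$, or if $M^{(q)}$ has a strictly lower optimal cost than $M^{(q-1)}$.*

The proof in [3] takes an optimal design in $M^{(q)}$ to have one individually tested assay. With that convention, Theorem 5 of [3] is part 1 together with the case $m=1$ of part 2. If instead $M^{(q)}$ contains all mixed-testing designs, as Definition 3 of [3] reads, then the original conclusion itself implies the hypothesis in the first sentence of part 3. Thus part 3 proves that conclusion whenever it is true. The next example shows that it is not always true.

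**Example 1.** Take four independent diseases of prevalence $1/2$, with $\lambda=0$ and $q=3$. An individually tested assay costs $1$, and an assay with pool size $t\ge2$ costs at least $1+1/t-2^{-t}>1$. A design in $M^{(3,1)}$ has two pooled assays. Testing one of them individually gives a strictly cheaper design that is still in $M^{(3)}$. Hence no optimal design in $M^{(3)}$ has only one individually tested assay.

This does not affect the algorithm of [3], in which the number of assays is free, so that individually tested assays can be merged.

### 4.2 Robust Designs

The robust problem requires one joint distribution that is worst for all assays simultaneously. Its existence is derived in [3] from Farkas' lemma, using six sign classes of dual variables and a sequence of row operations. We construct it by placing arcs around a circle.

**Theorem 3 (cf. Theorem A.1 and Corollary A.1 of [3]).** *Let $\overline\pi(S)=\min\{1,\sum_{i\in S}\overline\pi_i\}$. For every partition $\boldsymbol S$, some $\boldsymbol p\in\Omega$ has marginals $\overline\pi_i$ and satisfies $\pi(S^k;\boldsymbol p)=\overline\pi(S^k)$ for all $k$. If $\sum_{i\in N}\overline\pi_i\le1$, it can be taken to have no co-infections. Further, for any non-decreasing functions $f_k$ on $[0,1]$,*

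$$
\max_{\boldsymbol p\in\Omega}\sum_k f_k\big(\pi(S^k;\boldsymbol p)\big)=\sum_k\max_{\boldsymbol p\in\Omega}f_k\big(\pi(S^k;\boldsymbol p)\big)=\sum_k f_k\big(\overline\pi(S^k)\big).\tag{4}
$$

Each term of (3) is non-decreasing in the assay prevalence. So is the truncated term $f_k(y)=\tilde c(s^k)\min\{1,\,1+1/t^k-(1-y)^{t^k}\}$, for which (4) is Eq. (23) of [3].

Remark 7 of [3] obtains ordered robust designs when $\sum_{i\in N}\overline\pi_i\le1$. The three-disease comparison removes this restriction.

**Corollary 1.** *Index the diseases so that $\overline\pi_1\ge\cdots\ge\overline\pi_n$. The robust problem, taken over all designs, has an optimal design with an ordered partition in which every individually tested disease precedes every pooled disease.*

### 4.3 Optimal Design Classes

For completeness, we also recover the classification of optimal designs in Theorem 1 of [3]. Here our proof only condenses the original one. The clause of that theorem on a single individually tested assay within $M^{(q)}$ is subject to Example 1. Let $\underline p=1-3^{-1/3}$.

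**Proposition 1.** *Suppose that Assumption (A) holds and $\overline M\ge3$. Under any co-infection structure, $I^{(1)}$ costs no more than any design in $I^{(q)}$, and the deterministic problem has an optimal design in:*

1. *some $D^{(q)}$, if $\pi(N)\le\underline p$;*
2. *$I^{(1)}$, some $D^{(q)}$ with $q\ge2$, or some $M^{(q)}$ with $q\le n-1$, if $\pi_1\le\underline p<\pi(N)$;*
3. *$I^{(1)}$, if $\pi_n\ge\underline p$;*
4. *$I^{(1)}$ or some $M^{(q)}$ with $q\le n-i+1$, if $\pi_{i+1}<\underline p<\pi_i$.*

## 5 Conclusions, with Limitations and Future Research Directions

For independent diseases or no co-infections, the ordered partition property follows from the convexity of powers. It does not depend on optimal pool sizes, the pooling threshold, or the shape of the assay cost function.

Our results inherit the perfect tests and Dorfman retesting of [3]. Some restriction on co-infections is unavoidable in the deterministic problem, as Example 2 of [3] shows. It would be useful to characterize the joint distributions for which the three-disease comparison remains valid.

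## A Appendix

### A.1 Preliminaries

The following observation, also made in [3], is needed only for part 3 of Theorem 2 and for Proposition 1.

**Property A.1.** *Under Assumption (A), merging two individually tested assays does not increase the total cost.*

*Proof.* Set $c(0)=0$. Since $c(2)\le2c(1)$, the increments of $c$ are non-increasing from $0$ onward. Hence $c(s+s')-c(s)\le c(s')$, and so $\tilde c(s+s')\le\tilde c(s)+\tilde c(s')$. □

### A.2 Proofs

**Proof of Theorem 1.** The minimum of (3) over all partitions with the given sizes, and its minimum over those of the asserted form, are both continuous in $(\pi_i)_{i\in N}$. To show that they are equal, we may therefore replace $\pi_i$ by $(1-\epsilon)\pi_i+\epsilon2^{-i}$ and let $\epsilon\downarrow0$. So assume that $\pi_1>\cdots>\pi_n$ and that $h(S)>0$ for all $S$. Take an optimal partition.

*Individually tested assays.* If $i<j$, with $i$ pooled and $j$ individually tested, then swapping them raises $h$ for the pooled assay, and so lowers (3). Hence the individually tested diseases come first. The costs of their assays depend only on the sizes, so we may rearrange these assays into intervals.

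*Pooled assays.* Suppose that a pooled assay $A$ is not an interval. Then there are $i<j<l$ with $i,l\in A$ and $j$ in another assay $B$, which is pooled because $j>i$. Let $t,u\ge2$ be the pool sizes of $A,B$, and put

$$
a=\tilde c(|A|),\qquad b=\tilde c(|B|),\qquad U=A\cup\{j\},\qquad V=B\setminus\{j\}.
$$

For $r\in\{i,j,l\}$, replace $A,B$ by $U\setminus\{r\},\,V\cup\{r\}$. This preserves the sizes, and $r=j$ gives the current partition. By (1)–(3), the total cost is $K-g(\pi_r)$, where $K$ does not depend on $r$, and

$$
g(x)=\begin{cases}
a\,\big[h(U)/(1-x)\big]^t+b\,\big[h(V)(1-x)\big]^u&\text{(independent diseases)},\\[3pt]
a\,\big[h(U)+x\big]^t+b\,\big[h(V)-x\big]^u&\text{(no co-infections)}.
\end{cases}
$$

Each bracket is positive on $[\pi_l,\pi_i]$, since it lies between two values of $h$. The powers $y^{-t}$, $y^t$, and $y^u$ are strictly convex for $y>0$, so $g$ is strictly convex on this interval. Therefore $g(\pi_j)<\max\{g(\pi_i),g(\pi_l)\}$. Thus $r=i$ or $r=l$ gives a strictly cheaper partition, a contradiction. □

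**Proof of Theorem 2.** For parts 1 and 2, take an optimal design in the class, and apply Theorem 1 with its assay sizes and pool sizes. The resulting design is in the same class, costs no more, and has the required form.

For part 3, the hypothesis says that $M^{(q,1)}$ and $M^{(q)}$ have the same optimal cost, which gives the first claim. If the hypothesis fails, an optimal design in $M^{(q)}$ has at least two individually tested assays, so $q\ge3$. Merging two of them gives a design in $M^{(q-1)}$ that costs no more, by Property A.1. □

**Proof of Theorem 3.** List the diseases assay by assay. In this order, lay half-open arcs of lengths $\overline\pi_i$ end to end around a circle of circumference one, wrapping around as often as needed. Choose a uniform point on the circle, and give the subject disease $i$ exactly when the point lies in arc $i$.

This distribution has marginals $\overline\pi_i$, so it belongs to $\Omega$. The arcs of assay $S^k$ are consecutive, so their union has length $\overline\pi(S^k)$. If $\sum_{i\in N}\overline\pi_i\le1$, all arcs are disjoint.

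By the union bound, no distribution in $\Omega$ gives $S^k$ a prevalence above $\overline\pi(S^k)$. Thus the constructed distribution maximizes every term of (4) at once. □

**Proof of Corollary 1.** By Theorem 3, the robust cost is (3) with $h(S)=(1-\sum_{i\in S}\overline\pi_i)_+$, where $y_+=\max\{y,0\}$. There are finitely many designs, so by continuity we may again assume that $\overline\pi_1>\cdots>\overline\pi_n$. In an optimal design, every pooled assay has $h>0$, since otherwise individual testing would be cheaper.

The argument for individually tested assays in the proof of Theorem 1 now applies unchanged. In the argument for pooled assays, the three costs are $K-g(\overline\pi_r)$, with

$$
g(x)=a\,\big(h(A)+x-\overline\pi_j\big)_+^t+b\,\big(h(B)-x+\overline\pi_j\big)_+^u .
$$

This function is convex. It is strictly convex near $\overline\pi_j$, so it is not constant on $[\overline\pi_l,\overline\pi_i]$. Hence $g(\overline\pi_j)<\max\{g(\overline\pi_i),g(\overline\pi_l)\}$, which gives the same contradiction. □

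**Proof of Proposition 1.** The claim about $I^{(1)}$ follows from Property A.1. For $t\ge2$, the sign of $T(S,t)-1$ is that of $t^{-1/t}-h(S)$. Over the integers, $t^{-1/t}$ is smallest at $t=3$, because $t^3\le3^t$. Hence the best pooling of $S$ costs less than, the same as, or more than individual testing according as $\pi(S)$ is less than, equal to, or greater than $\underline p$. In case 3, we may therefore test every assay individually and merge them all.

For the other cases, take an optimal design. Pool each assay with $\pi(S)\le\underline p$ at its best pool size, test the others individually, and merge the latter. The design remains optimal. Its pooled assays have prevalence at most $\underline p$, and it has at most one individually tested assay, whose prevalence exceeds $\underline p$.

In case 1, there is then no individually tested assay. In case 2, $N$ is not a pooled assay and no singleton is individually tested, which excludes $D^{(1)}$ and $M^{(n)}$. In case 4, diseases $1,\dots,i$ all lie in the individually tested assay, leaving at most $n-i$ other assays. □
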